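# Identification of a random exponential drift from the first-passage-time statistics of a Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Brownian motion driven towards a threshold by a constant drift $\mu\ge0$ and by finitely many exponentially decaying drifts, whose amplitudes, like the starting point, are random and unobserved. This process describes one interspike interval of a perfect integrate-and-fire neuron with adaptation. Suppose that the noise intensity $D$ is given and that the hidden variables have all exponential moments. We prove that the distribution of the first-passage time then determines $\mu$, the time constants, and the complete joint distribution of the initial distance to threshold and the amplitudes, whatever their number. For known, rationally independent decay rates, and in particular for a single exponential, the condition on the initial distance can be lowered to one exponential moment of order greater than $\mu/2D$, and this value is sharp. Uniqueness fails if the constant drift is also random. As an application, we treat stationary adapting neurons whose resets and increments are drawn independently at each spike and have all exponential moments. Within this class, the distribution of one interval determines the law of the whole spike train.

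## 1. Introduction

In many fluctuating systems, the only available observation is the time at which a threshold is reached. The first-passage-time (FPT) problem asks for the distribution of this time when the dynamics is known. Often, however, the dynamics changes from one trial to the next, and the recorded histogram is an average over hidden variables. An adapting neuron is a typical example. Each interspike interval starts with a decaying current whose amplitude depends on all earlier spikes [1–3]. For the perfect integrate-and-fire model, Urdapilleta obtained the Laplace transform of the FPT density, conditional on this amplitude, as an explicit series [4, 5]. Here we ask how much information is lost when the conditional density is averaged over the hidden variables.

Inverse FPT problems have mostly been studied with one unknown function of one variable. For a known starting point, the FPT distribution determines a deterministic boundary [6–8]. For a known boundary, it determines the distribution of a random starting point, as shown by Jackson, Kreinin and Zhang for linear boundaries [9] and by Jaimungal, Kreinin and Valov for curved ones [10]. Abbring identified a scalar random threshold together with the underlying Lévy process, with the help of observed covariates [11]. On the direct problem, Liang recently proved convergent expansions for general Cameron–Martin perturbations of a boundary [12]. To our knowledge, no uniqueness theorem is available when both the starting point and the shape of the boundary have an unknown, nonparametric distribution.

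There are good reasons to expect none. The data are a function of one variable, while the unknown is a distribution in two or more dimensions. The analogous location–scale mixtures of Gaussians are not identifiable [13, 14]. Furthermore, any mixture of FPT distributions is also produced by a single deterministic boundary [8], so a positive answer must depend on the form of the drift.

In this work, we show that for exponential drifts the average loses nothing, provided that the hidden variables have light enough tails. The reason is visible in the solution of [5], whose terms contain the square roots $\sqrt{\mu^2+4D(s+k/\tau_{\rm d})}$, $k=0,1,2,\dots$, where $s$ is the Laplace variable and $\tau_{\rm d}$ the time constant. The positions of their branch points do not depend on the hidden variables, and each branch point stores a separate function. We first prove that these functions can be extracted and that together they determine the hidden distribution, for any finite number of time constants. In the second part of the work, we construct counterexamples which locate the limits of this property.

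## 2. Theoretical framework

In this section, we define the system, state the uniqueness results, and derive them from the series solution.

### 2.1. The system

The state variable obeys

$$
\frac{dx}{dt}=\mu+\sum_{j=1}^d\frac{\epsilon_j}{\tau_j}\,e^{-t/\tau_j}+\xi(t),
\qquad \langle\xi(t)\xi(t')\rangle=2D\,\delta(t-t'),
\tag{1}
$$

where $\xi$ is a centred Gaussian white noise. The drift $\mu\ge0$ and the distinct time constants $\tau_j>0$ are deterministic. The case $d=1$ is the system of [5].

The initial distance to threshold, $a=x_{\rm thr}-x_0>0$, and the amplitudes $\epsilon\in\mathbb R^d$ are drawn from a joint distribution $\Pi$, independently of the noise. We denote the FPT by $T$ and the survival probability by $F(t)={\rm Prob}(T>t)$. Since $D$ only sets the unit of $x$, it is regarded as given.

Write $|\epsilon|=\sum_j|\epsilon_j|$. For $\theta\ge0$, let $\mathcal C_\theta$ be the class of distributions such that

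$$
\int e^{\theta a+c|\epsilon|}\,d\Pi<\infty\qquad\text{for every }c>0,
\tag{2}
$$

and let $\mathcal C_\infty=\bigcap_\theta\mathcal C_\theta$. The last class contains all distributions with bounded support or Gaussian tails. To compare two systems with different time constants, we merge their lists and give amplitude zero to the missing terms.

**Theorem 1.** *Consider two systems of the form (1), with the same $D$, constant drifts $\mu,\mu'\ge0$, arbitrary finite lists of time constants, and hidden distributions $\Pi,\Pi'\in\mathcal C_\infty$. Suppose that their survival probabilities $F,F'$ are equal, or merely that*

$$
F(t)-F'(t)=O(e^{-ct})\quad\text{as }t\to\infty,\ \text{for every }c>0.
\tag{3}
$$

*Then $\mu=\mu'$ and $\Pi=\Pi'$. In particular, the time constants whose amplitude is not almost surely zero are the same in both systems.*

**Theorem 2.** *Fix $D$, $\mu\ge0$, and $d\ge1$ time constants whose inverses are linearly independent over $\mathbb Q$. The FPT distribution determines $\Pi$ within $\mathcal C_\theta$ if and only if $\theta>\mu/2D$.*

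The independence condition is automatic for $d=1$. We prove Theorem 1 and the sufficiency in Theorem 2 together. Necessity is proved in section 3.1.

Rescaling $x$, we set $D=1$ and introduce

$$
m=\frac\mu2,\qquad r_j=\frac1{\tau_j},\qquad \bar r=\max_j r_j,\qquad
g(t)=\sum_j\epsilon_je^{-r_jt},\qquad y=a-g(0).
$$

With $X_t=\mu t+\sqrt2\,W_t$, where $W$ is a standard Wiener process, $T$ is the first time at which $X_t=y+g(t)$. Note that

$$
|g(t)|\le|\epsilon|,\qquad |g(0)-g(t)|\le|\epsilon|\min(1,\bar rt).
\tag{4}
$$

The passage time $S_b$ of $X$ to a level $b>0$ has the inverse Gaussian density

$$
\frac{b}{\sqrt{4\pi t^3}}\exp\Big(mb-\frac{b^2}{4t}-m^2t\Big).
\tag{5}
$$

Thus $Ee^{m^2S_b}=e^{mb}$, while $Ee^{\kappa S_b}=\infty$ for $\kappa>m^2$.

This already identifies $\mu$ in Theorem 1. By (4), $T\le S_{a+|\epsilon|}$, so $Ee^{m^2T}<\infty$. On the other hand, the event $\{T>1,\ X_1<y-|\epsilon|-1\}$ has positive probability, and on it $X$ must still rise by at least one unit. Hence $Ee^{\kappa T}=\infty$ for $\kappa>m^2$. Under (3), the same exponential moments are finite for both systems, so $\mu=\mu'$.

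### 2.2. Series solution for fixed hidden variables

**2.2.1. Recursive scheme.** We need the solution of [5] in a form that allows several time constants and has an exact remainder. For fixed $(a,\epsilon)$, define

$$
H(p,z)=E\big[e^{-(p-m^2)T+z\,g(T)}\big],\qquad {\rm Re}\,p>0,\quad z\in\mathbb C.
$$

The Laplace transform of the FPT density is $H(s+m^2,0)$. The function $H$ is holomorphic and satisfies

$$
|H(p,z)|\le e^{m(a+|\epsilon|)+|z||\epsilon|}.
\tag{6}
$$

It obeys two identities,

$$
\partial_zH(p,z)=\sum_j\epsilon_jH(p+r_j,z),
\tag{7}
$$

$$
H(p,\sqrt p-m)=e^{-(\sqrt p-m)y}.
\tag{8}
$$

The first follows by differentiation. The second is the classical Wald identity for a curved boundary (see [10]). Indeed, for real $p>m^2$, the martingale $\exp[(\sqrt p-m)X_t-(p-m^2)t]$ is bounded up to time $T$. Optional stopping gives (8), which extends to ${\rm Re}\,p>0$ by analyticity.

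To iterate these identities, we use words $w=j_1\dots j_n$ in the letters $1,\dots,d$. Put $\rho_0=0$, $\rho_i=r_{j_1}+\dots+r_{j_i}$, and

$$
\rho(w)=\rho_n,\qquad A(w)=\{\rho_0,\dots,\rho_{n-1}\},\qquad \epsilon^w=\epsilon_{j_1}\cdots\epsilon_{j_n}.
$$

We call $\rho(w)$ the weight of $w$, and denote the set of all weights by $\Gamma$. Only finitely many words have weight below any given bound. Since the rates are distinct, $A(w)$ and $\rho(w)$ together determine $w$.

Attach a complex variable $q_\eta$ to each $\eta\in\Gamma$, and write $\ell_\eta=q_\eta-m$. For an entire function $f$, set

$$
I_w[f](z)=\int_{\ell_{\rho_0}}^{z}dz_1\int_{\ell_{\rho_1}}^{z_1}dz_2\cdots\int_{\ell_{\rho_{n-1}}}^{z_{n-1}}dz_n\,f(z_n),
\qquad G_w=I_w[1],
\tag{9}
$$

with $I_\emptyset[f]=f$. The $G_w$ are Abel–Gontcharoff polynomials [15], familiar from crossing problems for counting processes [16]. Integrating (7) gives, for arbitrary values of the $q_\eta$ and ${\rm Re}\,p>-\rho(w)$,

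$$
I_w[H(p+\rho(w),\cdot)]
=G_w\,H(p+\rho(w),\ell_{\rho(w)})+\sum_j\epsilon_j\,I_{wj}[H(p+\rho(wj),\cdot)].
\tag{10}
$$

We call $q_\eta=\sqrt{p+\eta}$, with positive real part, the *principal values*. For these, (8) turns the first term on the right of (10) into $G_we^{-\ell_{\rho(w)}y}$. Writing $|w|$ for the length of $w$, we obtain by induction

$$
H(p,z)=\sum_{|w|<n}\epsilon^wG_w(z)\,e^{-\ell_{\rho(w)}y}
+\sum_{|w|=n}\epsilon^wI_w[H(p+\rho(w),\cdot)](z).
\tag{11}
$$

For $d=1$ and $z=0$, expanding the exponentials in powers of $\epsilon$ at fixed $a$ gives the series of [5].

**2.2.2. Growth of the series.** We next prove that, for fixed $\epsilon$, the function $H(q^2,z)$ extends holomorphically to ${\rm Re}\,q>0$, $z\in\mathbb C$, with

$$
|H(q^2,z)|\le C\,e^{ma+C(|q|+|z|)},
\tag{12}
$$

where $C$ does not depend on $a$, $q$ or $z$.

Take $p=q^2$ and the principal values, which are holomorphic in ${\rm Re}\,q>0$. We have

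$$
\int_0^R\frac{d\eta}{2|q^2+\eta|^{1/2}}\le\sqrt{2R}.
$$

Hence, for $|w|=n$, the polygon with successive vertices $z,\ell_{\rho_0},\dots,\ell_{\rho_n}$ has length at most

$$
L_n=K+\sqrt{2n\bar r},\qquad K=|z|+|q|+m,
$$

and lies in the disc of radius $L_n$ about the origin. Perform all the integrations in (9) along this polygon. The arc-length coordinates of $z_1,\dots,z_n$ are then ordered, which gives Gontcharoff's estimate

$$
|I_w[f](z)|\le\frac{L_n^n}{n!}\max_{|z'|\le L_n}|f(z')|.
\tag{13}
$$

Since ${\rm Re}\,\ell_\eta>-m$, the words of length $n$ contribute at most

$$
e^{ma}\,\frac{(|\epsilon|L_n)^n}{n!}\,e^{|\epsilon|L_n}
\tag{14}
$$

to the series $\sum_w\epsilon^wG_w(z)e^{-\ell_{\rho(w)}y}$. Using $L_n^n\le2^n[K^n+(2n\bar r)^{n/2}]$ and $e^{|\epsilon|L_n}\le e^{|\epsilon|K+n|\epsilon|\sqrt{2\bar r}}$, we see that the series converges locally uniformly and is bounded by $Ce^{ma+CK}$. For ${\rm Re}\,p>0$, (6) and (13) bound the remainder in (11) by $e^{m|\epsilon|}$ times (14), which tends to zero. The series therefore extends $H$, and (12) follows.

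### 2.3. Information carried by the branch points

Let $\Pi,\Pi'\in\mathcal C_\theta$ satisfy (3), with $\delta=\theta-m\in(0,\infty]$, and put $\pi=\Pi-\Pi'$. The central quantity is the amount by which (8) fails when the other square root is used,

$$
v(q;a,\epsilon)=e^{(q+m)y}-H(q^2,-q-m).
\tag{15}
$$

Define

$$
M_w(z)=\int\epsilon^we^{-zy}\,d\pi,\qquad
H_w(p,z)=\int\epsilon^wH(p,z)\,d\pi,\qquad
V_w(q)=\int\epsilon^wv(q;a,\epsilon)\,d\pi.
$$

By (2) and (6), $M_w$ is holomorphic for ${\rm Re}\,z>-\theta$, and $H_w$ for ${\rm Re}\,p>0$, $z\in\mathbb C$. Hence $V_w$ is holomorphic in the convex set $\Sigma=\{|\arg q|<45^\circ,\ {\rm Re}\,q<\delta\}$. We shall prove that

$$
V_w\equiv0\ \text{in }\Sigma\quad\text{for every word }w,
\tag{16}
$$

if either $\theta=\infty$ or the rates are rationally independent.

**2.3.1. Change around one branch point.** The difference between the two FPT Laplace transforms is

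$$
\Phi(p)=H_\emptyset(p,0)=-s\int_0^\infty e^{-st}[F(t)-F'(t)]\,dt,\qquad s=p-m^2.
$$

By (3), $\Phi$ is entire.

Fix $\rho\in\Gamma$, and let $\rho^+$ be the next element of $\Gamma$. Let $\mathcal B$ be the finite set of words $wj$ with $\rho(w)\le\rho<\rho(wj)$. Regarding $p$ and $\mathbf q=(q_\eta)_{\eta\le\rho}$ as independent variables, define

$$
\Psi(p,\mathbf q)=\sum_{\rho(w)\le\rho}G_w(0)\,M_w(\ell_{\rho(w)})
+\sum_{w\in\mathcal B}I_w[H_w(p+\rho(w),\cdot)](0).
\tag{17}
$$

This finite sum is holomorphic in the domain

$$
{\rm Re}\,p>-\rho^+,\qquad {\rm Re}\,q_\eta>-\delta\quad(\eta\le\rho).
\tag{18}
$$

Applying (10) to every word of weight at most $\rho$ and integrating over $\pi$, we find

$$
\Psi(p,\mathbf q)=\Phi(p)
\tag{19}
$$

for ${\rm Re}\,p>0$ and the principal values. Since $\Phi$ is entire, (19) persists when the roots $q_\eta=\sqrt{p+\eta}$ are continued along any path that avoids their branch points and respects (18).

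The variable $q_\rho$ enters (17) only through the words $w$ of weight $\rho$ and their extensions $wj$. By (10), for ${\rm Re}\,p>-\rho$,

$$
\Psi=\sum_{\rho(w)=\rho}G_w(0)\big[M_w(\ell_\rho)-H_w(p+\rho,\ell_\rho)\big]+\text{terms independent of }q_\rho.
$$

The coefficients $G_w(0)$ in this sum involve only the $q_\eta$ with $\eta<\rho$. The bracket vanishes at $q_\rho=\sqrt{p+\rho}$, by (8), and equals $V_w(\sqrt{p+\rho})$ at $q_\rho=-\sqrt{p+\rho}$. Consequently,

$$
\sum_{\rho(w)=\rho}G_w(0)\,V_w(\sqrt{p+\rho})=0
\tag{20}
$$

whenever (19) holds for both signs of $q_\rho$, with the other variables unchanged.

**2.3.2. Arbitrary time constants.** Suppose that $\theta=\infty$, so that (18) places no restriction on $\mathbf q$. A loop around the single point $p=-\eta$ reverses the sign of $q_\eta$ alone. Therefore, for each real $p>0$, equation (20) holds with $q_\eta=\sigma_\eta\sqrt{p+\eta}$ for *all* choices of the signs $\sigma_\eta=\pm1$, $\eta<\rho$.

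These signs separate words of equal weight. For example, if $(r_1,r_2)=(1,2)$, the words $11$ and $2$ both have weight 2. However, $G_{11}(0)=\ell_0\ell_1-\ell_0^2/2$ depends on $\sigma_1$, whereas $G_2(0)=-\ell_0$ does not.

In general, $G_w(0)$ is a polynomial of total degree at most $|w|$ in the $|w|$ variables $q_\eta$, $\eta\in A(w)$. From (9), $\partial G_{wj}/\partial q_{\rho(w)}=-G_w$. By induction, the coefficient of $\prod_{\eta\in A(w)}q_\eta$ in $G_w(0)$ is $(-1)^{|w|}$.

We now average over signs, as in the usual proof that square roots are linearly independent. Fix $p>0$, and suppose that $V_w(\sqrt{p+\rho})\ne0$ for some word of weight $\rho$. Among such words, choose $w^*$ of maximal length $n$. Multiply (20) by $\prod_{\eta\in A(w^*)}\sigma_\eta$ and average over all the signs.

A monomial survives only if it is odd in each of the $n$ variables indexed by $A(w^*)$. All the nonzero terms of (20) have degree at most $n$, so this monomial must be the product of these variables. It occurs only if $A(w)=A(w^*)$, that is, only for $w=w^*$. The average is therefore

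$$
(-1)^n\,V_{w^*}(\sqrt{p+\rho})\prod_{\eta\in A(w^*)}\sqrt{p+\eta}=0,
$$

a contradiction. Thus $V_w$ vanishes on $(\sqrt\rho,\infty)$, and (16) follows by analyticity.

**2.3.3. Rationally independent rates.** Now let $\delta>0$ be arbitrary. With rationally independent rates, all the words of weight $\rho$ are rearrangements of each other. They have the same length $n$ and the same $V_w$, and (20) becomes

$$
B(p)\,V_w(\sqrt{p+\rho})=0,\qquad B(p)=\sum_{\rho(w)=\rho}G_w(0).
\tag{21}
$$

The principal values respect (18) throughout the region ${\rm Im}\,p>0$, ${\rm Re}\,p>-\rho^+$, so (19) holds there. Enter a small disc centred at $-\rho$ from above. In this disc, the roots $q_\eta$ with $\eta<\rho$ continue as single-valued functions close to the imaginary axis, and both values of $q_\rho$ are close to zero. If the disc is small enough, one turn around its centre respects (18). Hence (21) holds, with principal values, in the upper right quarter of the disc.

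The function $B$ is holomorphic off $(-\infty,0]$ and is not identically zero. Indeed, for real $p>m^2$, the numbers $\ell_\eta$ are positive and increase with $\eta$. Then $(-1)^nG_w(0)$ is the positive volume of the set

$$
\{0<z_1<\dots<z_n:\ z_i<\ell_{\rho_{i-1}}\text{ for all }i\}.
$$

It follows that $V_w$ vanishes on an open subset of $\Sigma$, which proves (16).

### 2.4. Recovery of the hidden distribution

It remains to deduce $\pi=0$ from (16). In this step we may take $\theta>m$ finite.

**2.4.1. Amplitudes.** For real $q\in(0,\delta)$, (6) gives $|v|\le2e^{\theta a+2\theta|\epsilon|}$. The $\epsilon$-marginal of the signed measure $v\,d\pi$ therefore has an entire Fourier transform. By (16), all its moments vanish, so this marginal is zero.

Disintegrate $\pi(da,d\epsilon)=\pi_\epsilon(da)\,\lambda(d\epsilon)$, where $\lambda$ is the $\epsilon$-marginal of $|\pi|$. For $\lambda$-almost every $\epsilon$, we obtain

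$$
\int e^{\theta a}\,|\pi_\epsilon|(da)<\infty,\qquad
\int v(q;a,\epsilon)\,\pi_\epsilon(da)=0\quad\text{for all rational }q\in(0,\delta).
\tag{22}
$$

**2.4.2. Starting point.** Fix such an $\epsilon$, and define

$$
N_-(q)=\int e^{(q+m)a}\,\pi_\epsilon(da),\qquad
N_+(q)=e^{(q+m)g(0)}\int H(q^2,-q-m)\,\pi_\epsilon(da).
$$

The function $N_-$ is holomorphic for ${\rm Re}\,q<\delta$ and bounded for ${\rm Re}\,q\le0$. By (12), $N_+$ is holomorphic for ${\rm Re}\,q>0$ and bounded there by $Ce^{C|q|}$. By (22), they agree in the common strip. Together they form an entire function $N$ of exponential type.

For real $q>m+\bar r|\epsilon|$,

$$
N(q)=\int E\exp\Big\{-(q+m)\big[(q-m)T-g(0)+g(T)\big]\Big\}\,\pi_\epsilon(da),
$$

and the square bracket is nonnegative by (4). So $N$ is bounded on the positive real axis as well as on the imaginary axis.

By the Phragmén–Lindelöf principle, a function of exponential type that is bounded on both sides of a right angle is bounded inside it. Thus $N$ is bounded in the plane and is constant. Since $\pi_\epsilon$ is carried by $a>0$, we have $N(q)\to0$ as $q\to-\infty$. Hence $N\equiv0$, and uniqueness of Laplace transforms gives $\pi_\epsilon=0$.

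Therefore $\Pi=\Pi'$. This completes the proof of Theorem 1 and of the sufficiency in Theorem 2. ∎

### 2.5. Spike-train statistics

In an adapting neuron, successive intervals are coupled through the amplitudes [1, 2]. We allow several currents, a random reset and random increments.

Let $u_n\in[0,\infty)^d$ be the adaptation just before the $n$th spike. At this spike, a pair $(a_n,\alpha_n)$ is drawn, independently of the past, from a distribution $Q$ on $(0,\infty)\times[0,\infty)^d$. The next interval $T_n$ is the FPT of (1) with fresh noise, initial distance $a_n$ and amplitudes $\epsilon_n=-(u_n+\alpha_n)$. Then

$$
u_{n+1,j}=(u_{n,j}+\alpha_{n,j})\,e^{-r_jT_n}.
\tag{23}
$$

We call the neuron stationary if the Markov chain $(u_n)$ is stationary.

**Corollary.** *Consider two stationary neurons of this type, with the same $D$, constant drifts $\mu,\mu'\ge0$, arbitrary finite lists of time constants, and $Q,Q'\in\mathcal C_\infty$. If a single interval has the same distribution in both, then $\mu=\mu'$, $Q=Q'$, and the two sequences $(T_n)$ have the same law.*

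We first show that the stationary state has all exponential moments. Since $\epsilon_0\le0$, we have $T_0\ge S_{a_0}$. With $\underline r=\min_jr_j$ and any $c>0$, (23) gives

$$
E\big[e^{c|u_1|}\,\big|\,u_0=u\big]\le e^{c|u|}\,E\exp\big\{c|\alpha_0|-c|u|(1-e^{-\underline rS_{a_0}})\big\}.
$$

The last expectation is bounded and tends to zero as $|u|\to\infty$, by dominated convergence. The right-hand side is thus at most $\frac12e^{c|u|}+C$. Iteration, stationarity and Jensen's inequality yield, for every $b>0$,

$$
E\min(e^{c|u_0|},b)\le E\min(2^{-n}e^{c|u_0|}+2C,\,b).
$$

Letting $n\to\infty$ and then $b\to\infty$ gives $Ee^{c|u_0|}\le2C$.

The distribution of $(a_0,\epsilon_0)$ therefore belongs to $\mathcal C_\infty$. By Theorem 1, this distribution and $\mu$ are the same for both neurons. They determine the joint law of $(\epsilon_0,T_0)$ and, by (23), the law of $u_1$, which is also that of $u_0$.

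Finally, $(a_0,-\epsilon_0)$ is the sum of the independent vectors $(a_0,\alpha_0)$ and $(0,u_0)$. Dividing Laplace transforms, which are strictly positive, gives $Q=Q'$. The two chains then have the same initial distribution and the same transitions. ∎

## 3. Comparison to non-identifiable systems

We now exhibit different hidden distributions with exactly the same FPT statistics. The first construction completes Theorem 2. The second shows that the decay of the random drift is essential.

### 3.1. Starting points with a critical tail

It suffices to take $d=1$, since the other amplitudes can be set to zero. Brownian scaling preserves the product $ma$ and allows us to take $r_1=1$. Choose a smooth, nonzero function $h\ge0$ with compact support in $(1,2)$, and put

$$
J(t)=\int h(\omega)\,e^{-(m^2+\omega)t}\,d\omega.
$$

For any real $\epsilon$, define

$$
\gamma_k(\zeta)=\frac{[(i\zeta-m)\epsilon]^k}{k!}\,e^{-(i\zeta-m)\epsilon},
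\qquad
f_\epsilon(a)=2e^{-ma}\,{\rm Im}\int_0^\infty e^{i\zeta a}\sum_{k\ge0}h(\zeta^2-k)\,\gamma_k(\zeta)\,d\zeta.
\tag{24}
$$

We prove that

$$
\int_0^\infty e^{ma}|f_\epsilon(a)|\,da<\infty,\qquad
\int_0^\infty{\rm Prob}(T\in dt\mid a,\epsilon)\,f_\epsilon(a)\,da=J(t)\,dt.
\tag{25}
$$

Thus every amplitude produces the same output $J$ from a suitable signed density of starting points. For $\epsilon=m=0$, (24) is a superposition of the sinusoidal signed solutions noted in [10].

The $k$th term in (24) is supported in $k+1<\zeta^2<k+2$. Each of its derivatives is bounded by $C^{k+1}(k+1)^{k/2}/k!$, with $C$ depending on the order but not on $k$. The sum, extended by zero to $\zeta\le0$, is therefore a Schwartz function. So is its Fourier transform, which proves the first part of (25).

For the second part, write $\ell=q-m$ and consider, for $q>0$ and $\omega\in(1,2)$,

$$
\begin{aligned}
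R_\omega(q)&=\int_0^\infty e^{-(q^2+\omega)t-\ell\epsilon(1-e^{-t})}\,dt\\
&=e^{-\ell\epsilon}\sum_{k\ge0}\frac{(\ell\epsilon)^k}{k!\,(q^2+\omega+k)}
=\sum_{n\ge0}\frac{(-\ell\epsilon)^n}{\prod_{k=0}^n(q^2+\omega+k)}.
\end{aligned}
\tag{26}
$$

The two series come from expanding in $e^{-t}$ and in $1-e^{-t}$, respectively. Both continue $R_\omega$ meromorphically to the plane. By the first, its poles are at most simple and lie at $\pm i\zeta_k$, where $\zeta_k=\sqrt{\omega+k}$. The residues are $\gamma_k(\zeta_k)/(2i\zeta_k)$ and their complex conjugates, and they are absolutely summable.

The second series shows that $R_\omega\to0$ uniformly on the circles $|q|^2=\omega+N+\frac12$ as the integer $N\to\infty$. On such a circle, $|\ell\epsilon|\le C\sqrt N$ and $|q^2+\omega+k|\ge|N+\frac12-k|$. For $n\le N/2$, the denominator has modulus at least $(N/2)^{n+1}$, so these terms add up to $O(1/N)$. For $n>N/2$, it has modulus at least $(n+1)!/4^{n+1}$, because each positive half-integer occurs at most twice among the numbers $|N+\frac12-k|$. These terms are bounded by the tail of the convergent series $\sum_n4^{n+1}(C\sqrt{2n})^n/(n+1)!$.

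By Cauchy's formula, $R_\omega$ is then the sum of its principal parts. Equivalently,

$$
R_\omega(q)=\int_0^\infty e^{-qa}\sum_{k\ge0}\zeta_k^{-1}\,{\rm Im}\big[\gamma_k(\zeta_k)e^{i\zeta_ka}\big]\,da.
$$

Integrating against $h(\omega)$ and changing variables to $\zeta_k$ in each term gives, for $\ell>0$,

$$
\int_0^\infty e^{-(q^2-m^2)t-\ell\epsilon(1-e^{-t})}J(t)\,dt=\int_0^\infty e^{-\ell a}f_\epsilon(a)\,da.
\tag{27}
$$

Let $\Delta(dt)$ be the difference between the two finite signed measures in the second part of (25), and set

$$
H_\Delta(p,z)=\int e^{-(p-m^2)t+zg(t)}\,\Delta(dt),\qquad p>m^2.
$$

This function satisfies (7) and is bounded by $\|\Delta\|e^{|z||\epsilon|}$. By (8) and (27), $H_\Delta(p,\sqrt p-m)=0$. Its expansion (11) thus consists of the remainder alone, which tends to zero by (13). Hence $H_\Delta(p,0)=0$ for all $p>m^2$, so $\Delta=0$ and (25) is proved.

Now take any two amplitudes $\epsilon\ne\epsilon'$. The signed measure

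$$
f_\epsilon(a)\,da\otimes\delta_\epsilon-f_{\epsilon'}(a)\,da\otimes\delta_{\epsilon'}
$$

is nonzero, since $J\ne0$, and its FPT measure vanishes. Its total mass is zero, because $T$ is always finite. Its normalized positive and negative parts are two mutually singular distributions in $\mathcal C_m$ with the same FPT distribution. They belong to $\mathcal C_\theta$ for every $\theta\le m$, which completes the proof of Theorem 2. ∎

### 3.2. Random constant drift

Suppose instead that there is no decaying drift, and that $(a,\mu)\in(0,\infty)^2$ is random. This is the limit of (1) as $\tau_1\to\infty$ with $\epsilon_1/\tau_1$ fixed. By (5), the conditional FPT density is

$$
\frac{a\,e^{a\mu/2}}{\sqrt{4\pi t^3}}\;e^{-b_1/t-b_2t},\qquad b_1=\frac{a^2}4,\quad b_2=\frac{\mu^2}4.
$$

For every $t$, the last exponential is annihilated by $\partial_{b_1}\partial_{b_2}-1$. We use this operator as the heat operator is used for Gaussian mixtures [14]. Let $\chi(b_1,b_2)$ be smooth, nonzero and compactly supported in $(0,\infty)^2$. Integration by parts shows that the signed measure

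$$
a^{-1}e^{-a\mu/2}\,(\partial_{b_1}\partial_{b_2}\chi-\chi)\,db_1\,db_2
$$

has zero FPT density, and hence zero mass. It is nonzero, as the Fourier transform of $\partial_{b_1}\partial_{b_2}\chi-\chi$ shows.

Small multiples of these measures can be added to any distribution of $(a,\mu)$ whose density is bounded below by a positive constant on an open set. Every such distribution, even one with compact support, shares its FPT statistics with an infinite-dimensional family of others.

## 4. Concluding remarks and discussion

We have shown that, for the system (1) with given noise intensity, the FPT distribution determines an arbitrary $(d+1)$-dimensional hidden distribution with all exponential moments. For a single exponential, the $k$th branch point of the series solution [5] retains the $k$th moment of the amplitude, weighted by the function (15). For several exponentials, different moments may share a branch point, but the signs of the preceding square roots separate them. The branch points merge when the drift does not decay, and they can no longer be encircled when the starting point has a critical tail. In both situations uniqueness fails.

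For adapting neurons, shuffling the intervals of a spike train destroys their serial correlations [1–3] and leaves the histogram unchanged. Within the class of section 2.5, the exact interval distribution nevertheless determines all those correlations. This holds even when the number of currents, their time constants and the distribution of their increments are unknown.

These are uniqueness results, and we have proved no stability estimate. The successive branch points correspond to increasingly small corrections in the tail of the distribution, so we expect recovery from finite samples to be severely ill-conditioned. Two questions remain open: the exact tail condition for rationally dependent rates, and whether a continuously distributed time constant can also be identified.
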